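\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\vspace{0.1in}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{Target Profits in Multi-Attribute Contracts:\\ From Polynomial Time to Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Target Profits in Multi-Attribute Contracts}
\institute{}
\maketitle

\begin{abstract}
A service provider knows the demand of each of $L$ user types only up to a margin, and wants a single quality-price menu under which every user yields the target profit set for its type. Ganesan gave sufficient conditions for such targets when quality is a scalar. We study the exact decision problem when quality has $d$ attributes, budgets and costs are linear, the menu may have any size and ties are broken in favour of the provider. If all users cost the same to serve, the problem is solvable in polynomial time for $d\le 2$, is PSPACE-complete for $d=3$ (with a separate margin for each attribute), and is EXPTIME-complete for every fixed $d\ge 13$. If the cost depends on the user, the problem is undecidable for every $d\ge 9$. This holds with a fixed number of types, one common margin and a single costly type, and the size of the smallest successful menu has no computable bound. The lower bounds concern exact attainment of the targets.
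\end{abstract}

\noindent\textbf{Key words:} Price discrimination, target profits, satisfaction margins, computational complexity, undecidability.

\section{Introduction}

A provider who does not know how frequent the various user types are cannot maximize expected profit. It can still ask for a menu that earns a prescribed profit from every user. Ganesan~\cite{gan} studied this goal and added a \emph{satisfaction margin}: the guarantee should cover all demands near the nominal demand of a type. For scalar qualities he found sufficient conditions and an iterative pricing method. He closed by asking about wireless networks, where users far from the base station are harder to serve.

The question behind that work is whether one can tell exactly which profits and margins are achievable, and compute the prices when they are. We address it for services with several attributes, such as rate, delay and storage. Without margins the problem is a small linear program. With margins, users of one type may have to be offered many different qualities, and each new offer can tempt users of other types. We show that the resulting chains of offers can carry out arbitrary computations.

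\subsection*{Related Work}
Maximization of expected profit goes back to~\cite{mussa} for one attribute and is developed in~\cite{rochet} for several. For an explicit finite list of demands, optimal lottery pricing is a linear program~\cite{briest}. For an additive buyer with independent values, the problem is \#P-hard with lotteries~\cite{ddt}, without them~\cite{chen}, and even for identically distributed values~\cite{liu}. These lower bounds use a growing number of items. In ours the number of attributes is fixed and no distribution appears.

Among models with little prior information, \cite{mad} repairs a menu designed for slightly wrong types at a small loss, and~\cite{koc} minimizes regret when the values lie in a single box. Revenue targets for one product under distributional ambiguity are studied in~\cite{ma}. Breaking even type by type, with type-dependent costs, is a classical requirement in adverse selection~\cite{maskin}.

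Our reductions borrow several devices. Checking a long computation by repeated halving is due to Savitch~\cite{savitch}, and its use with real variables to Fischer and Rabin~\cite{fr}. Updating a tape in alternating pairs of cells is due to Margolus~\cite{marg}. The quadratic encoding of pairs of words in Section~\ref{sec3} comes from work on probabilistic automata~\cite{claus,bc}, and we use it in essentially the form given by Rote~\cite{rote}. Word matching is also encoded in convex sets, for a problem about mixed volumes, in~\cite{folk}. What we add is a way to make a static pricing problem run such computations.

\subsection*{Our contributions}
We take budgets and costs to be linear, as in the second example of~\cite{gan}. Nominal demands, margins and targets are given. The provider chooses the qualities and prices and may break ties. Unlike~\cite{gan}, we do not limit the menu to one offer per type. That limit reduces the problem to a linear program but excludes achievable targets, since $L$ types can require $2^{L-1}$ offers.

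Theorem~\ref{thm1} treats a cost common to all users. It gives an exact polynomial-time method for two attributes and shows that three attributes make the problem PSPACE-complete. With thirteen attributes the problem is EXPTIME-complete. So it has no polynomial-time algorithm, and this conclusion needs no unproved assumption.

Theorem~\ref{thm2} treats near and far users, where a far user costs more per unit of quality. With nine attributes, a single far type makes achievability undecidable. Hence no algorithmically checkable condition is both necessary and sufficient in this setting.

Section~\ref{sec2} sets up the model and handles a common cost. Section~\ref{sec3} handles near and far users, and Section~\ref{sec4} lists open questions.

\section{Target profits with a common cost}\label{sec2}

A \emph{quality} is a vector $s\in[0,1]^d$ and an \emph{offer} is a pair $a=(s,p)$ with price $p\in\mathbb R$. A user with demand $\theta$ has budget $\theta\cdot s$ and so \emph{saves} $\theta\cdot s-p$. One may equally think of an additive buyer who receives good $i$ with probability $s_i$.

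There are $L$ types. Type $k$ has a nominal demand $\theta_k$ and a margin vector $m_k\ge0$, and its users have demands in the box
\[K_k:=\{\theta:\ |\theta_i-\theta_{k,i}|\le m_{k,i}\text{ for }1\le i\le d\}\subset[0,\infty)^d.\]
Serving such a user costs $c_k\cdot s$, where $c_k\ge0$, and the target profit is $b_k>0$. All data are rational and written in binary. The margin is \emph{uniform} if every $m_{k,i}$ equals the same number $m>0$. We write $\one=(1,\ldots,1)$.

A \emph{menu} $M$ is a compact set of offers containing the null offer $(0,0)$. It \emph{achieves} the targets if for every $k$ and every $\theta\in K_k$ there is $(s,p)\in M$ with
\begin{equation}\label{def}
p\ge c_k\cdot s+b_k\quad\text{and}\quad\theta\cdot s-p\ge\theta\cdot s'-p'\ \text{ for all }(s',p')\in M.
\end{equation}
An offer obeying the first condition is \emph{$k$-profitable}. The second condition is incentive compatibility. It includes individual rationality because of the null offer.

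\begin{Theorem}\label{thm1}
Suppose that $c_1=\cdots=c_L$. Achievability can be decided in exponential time, and achievable targets are achieved by a menu of at most $2^L$ offers. Moreover:

\noindent$(i)$ For $d\le2$, achievability can be decided, and a menu found, in polynomial time.

\noindent$(ii)$ For $d=3$, deciding achievability is PSPACE-complete, even with zero cost.

\noindent$(iii)$ For every fixed $d\ge13$, it is EXPTIME-complete, even with zero cost and a uniform margin.
\end{Theorem}

Say that $a'=(s',p')$ \emph{covers} $a=(s,p)$ on $K_k$ if every demand in $K_k$ saves at least as much with $a'$ as with $a$. Equivalently,
\begin{equation}\label{cover}
p'-p\le\theta_k\cdot(s'-s)-\sum_i m_{k,i}\,|s'_i-s_i|.
\end{equation}
The next lemma holds for arbitrary costs $c_k$.

\begin{Lemma}\label{lem1}
If $M$ achieves the targets, then for each $a\in\conv M$ and each $k$, some $k$-profitable $a'\in\conv M$ covers $a$ on $K_k$.
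\end{Lemma}
\emph{Proof.} Let $M_k$ be the convex hull of the $k$-profitable offers of $M$. By~(\ref{def}), each $\theta\in K_k$ weakly prefers some $a'\in M_k$ to $a$. The difference of savings is affine in $\theta$ and in $a'$, and both sets are compact and convex. By the minimax theorem, one $a'$ works for all $\theta$.\qed

\subsection*{Example}
Let $L=d+1$, $R=d+2$ and $\theta^\circ=(R,R^2,\ldots,R^d)$, with zero cost and uniform margin $1$. For $k\le d$, obtain $\theta_k$ from $\theta^\circ$ by adding $1$ to coordinate $k$, and let $b_k=R^k$. Let $\theta_L=\theta^\circ+\one$ and $b_L=\theta^\circ\cdot\one$. The offers $(s,\theta^\circ\cdot s)$ with $s\in\{0,1\}^d$ achieve these targets.

No smaller menu does. The demand $\theta^\circ\in K_L$ saves nothing, so every offer has $p\ge\theta^\circ\cdot s$. Fix $S\subset\{1,\ldots,d\}$. Starting from the null offer, apply Lemma~\ref{lem1} to the elements $k$ of $S$ in increasing order. By~(\ref{cover}), each application changes only $s_k$ and preserves $p=\theta^\circ\cdot s$. Then $p\ge R^k$ forces $s_k\ge1-1/(d+1)$. So some offer in $\conv M$ vanishes outside $S$ and has $\sum_{k\in S}(1-s_k)<1$. One of the offers of $M$ that it averages has the same two properties, and therefore has support exactly $S$. Thus $|M|\ge2^{L-1}$.

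\subsection*{Proof of Theorem~\ref{thm1}: the algorithms}
Replace $\theta$ by $\theta-c_1$ and $p$ by $p-c_1\cdot s$. The cost is then zero, though demands may be negative. Order the types so that $0=:b_0<b_1\le\cdots\le b_L$, and put $\max\emptyset=0$.

\emph{General $d$.} We claim that the targets are achievable if and only if there are $s_S\in[0,1]^d$, for $S\subset\{1,\ldots,L\}$, with $s_\emptyset=0$ and
\begin{equation}\label{tree}
(s_{S\cup\{k\}},b_k)\text{ covers }(s_S,b_{\max S})\text{ on }K_k\quad\text{whenever }k>\max S.
\end{equation}
If $M$ achieves the targets, we find these offers in $\conv M$ by induction. Lemma~\ref{lem1} gives a cover of $(s_S,b_{\max S})$ with price at least $b_k$. A point with price $b_k$ on the segment between the two offers is also a cover. Conversely, assume~(\ref{tree}) and offer all $(s_S,b_{\max S})$. Among the best offers for $\theta\in K_k$, take one with $\max S$ largest. By~(\ref{tree}) we have $\max S\ge k$, so this offer is $k$-profitable. By~(\ref{cover}), the system~(\ref{tree}) is a linear program of exponential size. This proves the first sentence of the theorem.

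\emph{Three attributes.} Let $C_{jk}$ be the set of $\Delta\in[-1,1]^3$ with $\theta\cdot\Delta\ge b_k-b_j$ at all corners $\theta$ of $K_k$. For $j=L,\ldots,0$ define
\[V_j:=[0,1]^3\cap\bigcap_{k>j}\{s-\Delta:\ s\in V_k,\ \Delta\in C_{jk}\}.\]
Then~(\ref{tree}) is solvable exactly when $0\in V_0$. Each $C_{jk}$ has $O(1)$ vertices. In dimension at most three, the numbers of vertices and facets of a polytope agree up to a constant factor. So $V_j$ has $2^{O(L)}$ vertices. They can be listed from the vertices of $V_{j+1},\ldots,V_L$ in logarithmic space, by enumerating tuples of bounded size, testing feasibility and removing repetitions. Bit lengths grow by a constant factor each time. Composing these $L+1$ procedures, on data of exponential size, takes polynomial space.

\emph{Two attributes.} The case $d=1$ follows by adding a worthless attribute, so let $d=2$. The four half-axes and the rays from the origin through the corners of the boxes cut the plane into $O(L)$ sectors. Call $(k,\theta)$ a \emph{test pair} if $\theta$ is a vertex of the intersection of $K_k$ with a sector. There are $O(L^2)$ test pairs, and their demands lie on the rays. By linear programming, look for one offer per test pair such that~(\ref{def}) holds for these pairs. If there is no solution, the targets are not achievable.

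Otherwise let $\bar p$ be the largest price used. Let $W$ consist of all offers with $0\le p\le\bar p$ that give no test pair more saving than its own offer does. The polytope $W$ contains the null offer and the offers just found. Put
\[H(\theta,p):=\max\{\theta\cdot s:\ (s,p)\in W\}.\]
The slice of $W$ at price $p$ contains $s=0$ and is defined by inequalities whose normals lie on the rays. Hence $H(\cdot,p)$ is linear on each sector. For a test pair $(k,\theta)$, the concave function $p\mapsto H(\theta,p)-p$ attains its maximum at a price at least $b_k$. Therefore
\[H(\theta,p)-p\le H(\theta,b_k)-b_k\quad\text{for }0\le p\le b_k.\]
By linearity on sectors, this extends to all $\theta\in K_k$. So $W$ achieves the targets, and so does its set of vertices. This proves~$(i)$.

\subsection*{Proof of Theorem~\ref{thm1}: hardness for three attributes}
We reduce from quantified subset sum, which is PSPACE-complete~\cite{travers}. The input is a list of integers $q_0,\ldots,q_n$, and the question is the truth of
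\[\exists t_1\,\forall t_2\,\exists t_3\cdots:\ \ t_1q_1+\cdots+t_nq_n=q_0,\qquad t_i\in\{0,1\}.\]
Put $e_n(\sigma)=(\sigma-q_0)^2$ and
\[e_{i-1}(\sigma)=\begin{cases}\min\{e_i(\sigma),e_i(\sigma+q_i)\}&\text{if $t_i$ is existential,}\\ \bigl(e_i(\sigma)+2e_i(\sigma+q_i)\bigr)/3&\text{if $t_i$ is universal.}\end{cases}\]
Suppose the first $i$ terms sum to $\sigma_0$. Backward induction gives $e_i(\sigma)\le(\sigma-\sigma_0)^2$ for all $\sigma$ if the remaining formula is true, and $e_i(\sigma_0)\ge3^{i-n}$ if it is false. In particular,
\begin{equation}\label{qss}
\text{true}\ \Rightarrow\ e_0(\sigma)\le\sigma^2\text{ for all }\sigma,\qquad\text{false}\ \Rightarrow\ e_0(0)\ge3^{-n}.
\end{equation}
We first compute $e_0$ by repeated convex hulls and then turn the hulls into prices.

\emph{Steps.} For a large integer $X$, let $Q=[-X,X]\times[-3,3]$. For $w=(x,y)\in Q$ put
\[\omega(w):=(x+X+10)\one-(1-y,\,1+y,\,0).\]
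The coordinates of $\omega$ are positive and within a factor $2$ of each other. Every affine function on $Q$ equals $\omega\cdot g$ for a unique $g\in\mathbb R^3$. By \emph{line $j$} we mean $Q\cap\{y=j\}$.

A \emph{step} consists of a probability vector $\nu$, which defines $N=\omega\cdot\nu$, and a list of \emph{pieces} $(D,\alpha)$ with $\alpha$ rational. The set $D$ may be any rational point of $Q$. It may also be line $1$ or line $-1$ if $\nu=(0,0,1)$, and line $0$ if $\nu=(\frac12,\frac12,0)$. For these two vectors $N-x$ is constant. In all cases $\{\omega(w)/N(w):w\in D\}$ is a point or an axis-parallel segment, and so is a box.

Given steps numbered $J,J-1,\ldots,1$, put $h_J=0$. For $t\ge2$, let $h_{t-1}$ be the largest convex function on $Q$ such that
\begin{equation}\label{hull}
h_{t-1}\le h_t+\alpha N_t\ \text{ on }D,\quad\text{for every piece $(D,\alpha)$ of step }t.
\end{equation}
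Step $J$ will give the four corners of $Q$ a large value $\Lambda$, and steps $J-1,\ldots,2$ will keep them with $\alpha=0$. Step $1$ will have a single piece $(\{w^*\},\alpha^*)$. We arrange that the formula is false exactly when
\begin{equation}\label{test}
h_1(w^*)+\alpha^*N_1(w^*)\ge0.
\end{equation}

Say that step $t$ \emph{stores} on line $y$ the function $\psi_y(\sigma)=\min(h_t+\alpha N_t-\sigma x)$, the minimum being over its pieces in that line. For fixed $\sigma$, the function
\[y\mapsto\varphi_y(\sigma):=\min_x\bigl(h_{t-1}(x,y)-\sigma x\bigr)\]
is the largest convex function below the stored values. A piece (line $j$, $\alpha$) in the following step stores $\varphi_j(\sigma-\alpha)$ plus a known constant.

A point piece on line $3$ or $-3$ can store any prescribed affine function of $\sigma$ with slope in $[-X,X]$. We call it a \emph{pin}. The required $\alpha$ is easy to compute, since on these sides of $Q$ the function $h_t$ is determined by two corners and at most one earlier pin.

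Ignore the corners for the moment. For $i=n,\ldots,0$ we maintain the stored functions
\begin{equation}\label{inv}
\psi_{-1}(\sigma)=\kappa\bigl(e_i(\sigma)-\sigma^2\bigr)+A(\sigma),\qquad\psi_3=0,
\end{equation}
where $\kappa>0$ and the affine function $A$ are known. For $i=n$, step $J$ does this with two points, since $e_n-\sigma^2$ is affine. Three steps lead from $i$ to $i-1$. Line pieces have $\alpha=0$ unless stated otherwise.
\begin{enumerate}
\item Use line $-1$ with $\alpha=-q_i$, and line $1$. They store
\[\kappa\bigl(e_i(\sigma+q_i)-\sigma^2\bigr)+A'(\sigma)\quad\text{and}\quad\tfrac12\bigl(\kappa(e_i(\sigma)-\sigma^2)+A(\sigma)\bigr),\]
with $A'$ affine and known. If $t_i$ is existential, also pin $A-A'$ on line $3$.
\item If $t_i$ is existential, use line $1$, which stores $\min\{\psi_1,\frac12(\psi_{-1}+\psi_3)\}$. If $t_i$ is universal, use line $0$, which stores $\frac12(\psi_{-1}+\psi_1)$. Up to a known affine function, these are $\frac\kappa2(e_{i-1}-\sigma^2)$ and $\frac{3\kappa}4(e_{i-1}-\sigma^2)$. Also pin $0$ on line $-3$.
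\item Use line $-1$, which stores $\frac12$ or $\frac23$ of the previous function. Pin $0$ on line $3$.
\end{enumerate}
All these affine functions have polynomially many bits and their slopes do not depend on $X$. Take $X$ larger than their absolute slopes and than $2|q_0|$.

Restoring the corners can only lower the stored functions. The final value at $\sigma=0$ depends only on arguments with $|\sigma|\le\sum|q_i|$. There a corner stores at least $\Lambda-X\sum|q_i|$, and it has weight at least $\frac16$ in any interpolation between two lines that uses it. So for a large $\Lambda$ with polynomially many bits, the final value at $\sigma=0$ is unchanged.

Write the last $A$ in~(\ref{inv}) as $A_0-x^*\sigma$ and let $w^*=(x^*,-1)$. By convex duality, $h_1(w^*)=\sup_\sigma(\varphi_{-1}(\sigma)+x^*\sigma)$. By~(\ref{qss}), this is at most $A_0$ for a true formula and at least $A_0+\kappa3^{-n}$ for a false one. Choosing $\alpha^*N_1(w^*)=-A_0-\kappa3^{-n}$ gives the desired test~(\ref{test}).

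We also need a bound on slopes. The graph of $h_t$ is the lower hull of finitely many points above lines $0,\pm1,\pm3$. Each such point is either prescribed or obtained from at most two earlier ones. In the latter case we take a convex combination with denominator dividing $12$ and add an integer multiple of $N$. So all these points have polynomially many bits. Hence $h_t=\max_{g\in G_t}\omega\cdot g$ for a finite set $G_t$ whose entries have an a priori bound with polynomially many bits. Put $G_0=G_J=\{0\}$.

\emph{Prices.} Let $z_0=0$, $z_1=\frac14\one$, $z_t=z_{t-1}+\nu_t/(2J)$ for $1<t<J$, and $z_J=\one$. Steps $1$ and $J$ contain only points, so we are free to choose $\nu_1$ and $\nu_J$. We do this so that $z_t-z_{t-1}=\delta_t\nu_t$ for all $t$, with $\delta_t\ge1/(2J)$. Let $p_0=0$ and $p_t=p_{t-1}+4^t\delta_t$. For a small $\eta>0$, each piece $(D,\alpha)$ of step $t$ gives a type with zero cost, target $p_t$ and box of demands
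\[\theta=\frac{(p_t-p_{t-1})\,\omega(w)}{(\delta_t-\eta\alpha)\,N_t(w)},\qquad w\in D.\]
Such a demand weakly prefers $(z_t+\eta g',p_t)$ to $(z_{t-1}+\eta g,p_{t-1})$ if and only if
\begin{equation}\label{pref}
\omega(w)\cdot g\le\omega(w)\cdot g'+\alpha N_t(w).
\end{equation}

Suppose that $M$ achieves these targets, and define the convex functions
\[H_t(w):=\max\{\omega(w)\cdot g:\ (z_t+\eta g,p_t)\in\conv M\}.\]
Then $H_0\ge0$ and $H_J\le0$. The best saving available in $\conv M$ at a given price is concave in that price. For a demand from step $t$, it peaks at a price at least $p_t$. So~(\ref{pref}) gives $H_{t-1}\le H_t+\alpha N_t$ on $D$. By~(\ref{hull}) we get $H_t\le h_t$ for $t\ge1$, and~(\ref{test}) follows.

Conversely, assume~(\ref{test}). Offer $(z_t+\eta g,p_t)$ for all $g\in G_t$ and all levels $0\le t\le J$. These qualities lie in $[0,1]^3$ when $\eta$ is small. At $\eta=0$, a demand from step $t$ gains $\delta_j(4^tN_j/N_t-4^j)$ in passing from level $j-1$ to level $j$. This gain is at least $\delta_j$ for $j<t$ and at most $-\delta_j$ for $j>t$. So for a small $\eta$ with polynomially many bits, its best offer is at level $t-1$ or $t$. By~(\ref{hull}), (\ref{test}) and~(\ref{pref}), level $t$ is at least as good. Since PSPACE is closed under complement, this proves~$(ii)$.

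\subsection*{Proof of Theorem~\ref{thm1}: from games to prices}
Part $(iii)$ and Theorem~\ref{thm2} rest on the following game. There are $r\ge2$ \emph{registers}, holding a vector $v\in[0,1]^r$, and $n\ge3$ \emph{stages}. Stage $t$ has a polytope $P_t\subset[0,1]^r$ given by rational inequalities, with $P_1=[0,1]^r$. For each $t\ge2$ there are one or more \emph{moves} $(t-1,t,\zeta)$, where $\zeta\in\{-1,0,1\}^r$. A \emph{cyclic} game also has the \emph{return} move $(n,1,0)$.

Play starts at stage $1$ with $v=0$. The user picks a move $(t',t,\zeta)$ out of the current stage. The provider must answer with $v'\in P_t$ such that
\begin{equation}\label{sign}
|v'_i-v_i|=\zeta_i(v'_i-v_i)\quad\text{for all }i.
\end{equation}
Thus $\zeta$ says which registers may rise, which may fall and which are frozen. The provider wins if it is never stuck.

A \emph{winning family} consists of compact sets $W_t\subset P_t$, with $0\in W_1$, such that each move $(t',t,\zeta)$ from a point of $W_{t'}$ has an answer in $W_t$. The provider wins exactly when such a family exists. Indeed, given a winning strategy, one takes the closures of the sets of reachable positions.

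\begin{Lemma}\label{lem2}
From a game one can compute, in polynomial time, types with $d=r+2$ attributes and a uniform margin whose targets are achievable if and only if the provider wins. A winning family of polytopes yields a finite menu. All costs are zero, except that a cyclic game gives one type with cost vector $\rho\one$, $\rho>0$. The number of types depends only on the numbers of registers, stages, moves and inequalities.
\end{Lemma}

\noindent\emph{Proof.} Let $p^*$ be a price to be fixed below, and call $(\one,p^*)$ the \emph{top} offer. Describe any offer by $y=\one-s$ and $\pi=p^*-p$. A user with demand $\theta$ maximizes $U_\theta:=\pi-\theta\cdot y$, which vanishes at the top offer.

\emph{Stage offers.} Let $q=2r+1$, $h=1/(20qn)$ and $\xi_t=h(\frac{n+1}2-t)$, so that $|\xi_t|<1/(40q)$. Represent position $v$ at stage $t$ by the offer $O_t(v)$ with
\begin{gather*}
y_i=1-hv_i\ \ (i\le r),\qquad y_{r+1}=\tfrac12+q(\xi_t-\xi_t^2)+h\textstyle\sum_iv_i,\\
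y_d=\tfrac12+\xi_t^2,\qquad\pi=2+\xi_t.
\end{gather*}
Write $\langle\alpha,\gamma\rangle$ for the vector $(\alpha/q,\ldots,\alpha/q,\alpha+\gamma)$. Whatever $v$ is,
\begin{equation}\label{U}
U_{\langle\alpha,\gamma\rangle}(O_j(v))=2+\xi_j-\alpha(1+\xi_j)-\gamma(\tfrac12+\xi_j^2).
\end{equation}
Let $\gamma_t=(\frac12-2\xi_t-\xi_t^2)^{-1}$, $\alpha_t=1-2\gamma_t\xi_t$ and $\ell_t=\langle\alpha_t,\gamma_t\rangle$. Then $|\gamma_t-2|<0.05$ and $|\alpha_t-1|<0.03$, and~(\ref{U}) gives
\begin{equation}\label{ell}
U_{\ell_t}(O_j(v))=-\gamma_t(\xi_j-\xi_t)^2.
\end{equation}

\emph{Move types.} Regard the null offer as stage $0$ with $v=0$, and add an \emph{entry} move $(0,1,0)$. To each move into stage $t$ attach a cost vector $c$ and a vector $\theta=\lambda\ell_t+(1-\lambda)c$, as follows.
\begin{itemize}
\item For $t\ge2$, take $c=0$ and $\lambda=1/(1+\gamma_th)$. On stage $j$ we have $U_\theta=(1-\lambda)(2+\xi_j)-\lambda\gamma_t(\xi_j-\xi_t)^2$. This is largest exactly for $j=t-1$ and $j=t$.
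\item For the entry move, take $c=0$ and $\lambda=\frac16$. The same expression is largest, among $j\ge1$, exactly for $j=1$. Fix $p^*$ so that $\theta$ is indifferent between stage $1$ and the null offer.
\item For the return move, take $\lambda=\frac15$ and $c=\rho\one$ with $\rho=(5-\alpha_1)/(4q)$. Since $\one=\langle q,1-q\rangle$, we get $\theta=\langle1,\gamma\rangle$ with $\gamma=\frac{\gamma_1}5-(1-\frac{\alpha_1}5)(1-\frac1q)<0$. So $U_\theta=1-\gamma(\frac12+\xi_j^2)$, which is largest exactly for $j=n$ and $j=1$.
\end{itemize}
In each case $U_\theta$ has the same positive value at the two ends of the move.

Extend the sign vector $\zeta$ of the move by the signs of the changes in $s_{r+1}$ and $s_d$. These signs do not depend on the registers, because $q(\xi-\xi^2)$ differs by more than $rh$ between distinct stages. The type of the move has nominal demand $\theta+m\zeta$, margin $m$ and cost vector $c$. Its target is the profit $p-c\cdot s$ of the offers of stage $t$, which is independent of $v$. These targets are positive: all stage prices exceed $0.23$, while at stage $1$ we have $\rho\one\cdot s\le\rho<0.21$. By~(\ref{cover}), $a'$ covers $a$ for this type if and only if
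\begin{equation}\label{pen}
U_\theta(a')-U_\theta(a)\ge m\sum_i\bigl(|s'_i-s_i|-\zeta_i(s'_i-s_i)\bigr).
\end{equation}

\emph{Check types.} The vectors $y$ of the offers $O_t(v)$, $v\in P_t$, form a polytope in the hyperplane $\ell_t\cdot y=2+\xi_t$. This hyperplane misses the origin, so within it the polytope is described by homogeneous inequalities $g\cdot y\ge0$, $g\in\mathcal G_t$. Include $g=0$ in $\mathcal G_t$. For each $g\in\mathcal G_t$ add a type with demands $\ell_t+\varepsilon g+[0,2m]^d$, zero cost and target $p^*$.

Choose $\varepsilon,m>0$ so small that the following hold.
\begin{enumerate}
\item[(a)] $U_{\ell_t+\varepsilon g}<0$ on all stages $j\ge1$ with $j\ne t$.
\item[(b)] All demands are positive. Except for the entry type, they exceed $\ell_1/6$ in every coordinate.
\item[(c)] Every demand of a move type prefers each offer at the two ends of its move to the top offer and to all offers of the other stages $j\ge1$.
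\end{enumerate}
At $\varepsilon=m=0$ these hold with inverse polynomial slack, so polynomially many bits suffice.

\emph{A winning family gives a menu.} Offer null, top and all $O_t(v)$ with $v\in W_t$. By~(b), every type other than the entry type weakly prefers $O_1(0)$ to null. By~(a) and the choice of $\mathcal G_t$, a check type has $U\le0$ on all stage offers, so it takes the top offer. By~(c), a demand of the type of the move $(t',t,\zeta)$ has a best offer at stage $t'$ or $t$. If it is at stage $t'$, then the provider's answer gives an offer of stage $t$ for which both sides of~(\ref{pen}) vanish. That offer is also best, so all targets are met. If the $W_t$ are polytopes, their vertices suffice.

\emph{A menu gives a winning family.} Let $M$ achieve the targets. The demand $\ell_t+\varepsilon g$ has a best offer with $\pi\le0$, and hence with $U\le0$. Therefore
\begin{equation}\label{floor}
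\pi\le(\ell_t+\varepsilon g)\cdot y\quad\text{on }\conv M,\text{ for all $t$ and }g\in\mathcal G_t.
\end{equation}
Take a move $(t',t,\zeta)$ and an offer $a\in\conv M$ of stage $t'$. Let $a'$ be given by Lemma~\ref{lem1}, with coordinates $y',\pi'$. Let $\Gamma$ be the value of $\pi-c\cdot y$ on stage $t$, so that $U_\theta(a)=(1-\lambda)\Gamma>0$. Profitability means $\pi'-c\cdot y'\le\Gamma$. Together with~(\ref{floor}) this gives
\[U_\theta(a')=\lambda(\pi'-\ell_t\cdot y')+(1-\lambda)(\pi'-c\cdot y')\le U_\theta(a).\]
The terms on the right of~(\ref{pen}) are nonnegative. So they all vanish, and
\[\pi'=\ell_t\cdot y',\qquad\pi'-c\cdot y'=\Gamma.\]
In particular $\pi'>0$, and~(\ref{floor}) gives $g\cdot y'\ge0$ for all $g\in\mathcal G_t$. Hence $(y',\pi')$ is a positive multiple of some $O_t(v')$ with $v'\in P_t$. The equation $\pi'-c\cdot y'=\Gamma$ forces the multiple to be $1$. The vanishing terms of~(\ref{pen}) give~(\ref{sign}).

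The entry move shows that $O_1(0)\in\conv M$. So the sets $W_t=\{v\in P_t:O_t(v)\in\conv M\}$ form a winning family.\qed

We describe games as programs built from three instructions. Two registers $\tau,\tau'$ are reserved for their use.
\begin{itemize}
\item \emph{Write} a set $F$ of registers, subject to linear constraints. A first move lets the registers in $F$ fall, with no constraint. A second lets them rise and imposes the constraints. With $F=\emptyset$ this simply \emph{requires} the constraints.
\item \emph{Ask for a bit.} Write $\tau=\tau'=0$. The next stage imposes $\tau+\tau'=1$ and is entered by two moves. One lets only $\tau$ rise and the other lets only $\tau'$ rise. So the user chooses $\tau\in\{0,1\}$.
\item \emph{If $\tau=1$, set $v_i:=A(v)$,} where $A$ is affine in the unreserved registers. With $\Lambda\ge1+\max|A|$, write $\tau'$ subject to $|\tau'-A(v)|\le\Lambda(1-\tau)$ and $|\tau'-v_i|\le\tau$. Then write $v_i$ subject to $v_i=\tau'$. The condition $\tau=0$ is handled symmetrically.
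\end{itemize}

\subsection*{Proof of Theorem~\ref{thm1}: hardness for thirteen attributes}
\emph{The machine.} Fix an EXPTIME-complete language. Take a one-tape machine that accepts its words in exponential time, erases its tape before accepting, and runs forever on other inputs. Record the head as a mark on a cell, carrying the state and the direction of the pending move.

Define a map $f$ on pairs of adjacent cells. If the pending move stays inside the pair, $f$ performs it together with the next transition, deleting the mark upon acceptance. Otherwise $f$ changes nothing. A \emph{round} applies $f$ to cells $(1,2),(3,4),\ldots$ and then puts a blank in front. The pairing alternates, so a machine step takes at most two rounds. Thus an input gives a word $w$ and a polynomially bounded $n$, with $|w|\le2^n$, such that the input is accepted exactly when $2^n$ rounds turn $w$ into blanks. During these rounds all nonblank cells lie in the first $2^{n+1}$ pairs.

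Name the cell symbols $0,3,\ldots,\gamma-3$, with $0$ for the blank. Let $[w]$ be the number $0.w$ in base $\gamma$. A pair of cells is then a digit $a$ in base $\beta=\gamma^2$. Distinct digits differ by at least $3$, and $f(0)=0$.

\emph{One round.} Linear constraints allow the provider to average different computations. We detect this by keeping track of squares. For $z=(x,y,u)$ let $e(z)=u-x^2+y^2/\beta^2$. For a digit $a$ define the affine map
\[T_a(z)=\left(\frac{a+x}\beta,\ \frac{f(a)+y}\beta,\ \frac{u+a^2+2ax-(f(a)^2+2f(a)y)/\beta^2}{\beta^2}\right).\]
Then $\beta^2e(T_az)=e(z)$. Let $R$ be the part of $\conv\{(z,T_az):z\in[0,1]^3,\ a\text{ a digit}\}$ that lies in $[0,1]^6$. This is a fixed rational polytope, which we view as a relation.

Any $(z,z')\in R$ is the mean of $(Z,T_aZ)$ for a random digit $a$ and a random $Z=(x,y,u)\in[0,1]^3$. We have $e(\mathbb EZ)=\mathbb Ee(Z)+\operatorname{Var}x-\beta^{-2}\operatorname{Var}y$, and similarly for $T_aZ$. Writing $\Delta$ for the difference between two independent copies, we obtain
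\begin{align}
\beta^2e(z')-e(z)&=\tfrac12\,\mathbb E\bigl[\Delta a\,(\Delta a+2\Delta x)-\beta^{-2}\Delta f(a)\,(\Delta f(a)+2\Delta y)\bigr]\nonumber\\
&\ge\mathbb P(\Delta a\ne0).\label{var}
\end{align}
Indeed, both products vanish if $\Delta a=0$. Otherwise the first is at least $3$ and the subtracted term is less than $1$.

Let $E$ be the set of points reached from $0$ by $2^{n+1}$ applications of $R$. By~(\ref{var}), $e\ge0$ on $E$. Equality forces every application to be a single map $T_a$. In that case $x=0.a_1a_2\ldots$ and $y=0.f(a_1)f(a_2)\ldots$ in base $\beta$, with $2^{n+1}$ digits. Conversely, every such pair $x,y$ gives a point of $E$ with $e=0$. The intermediate points stay in the unit cube because $f(0)=0$ implies $y\le\beta x$.

\emph{Many rounds.} For points of $[0,1]^2$, write $(x,X)\to(x',X')$ if
\[(x,\ \gamma x',\ X-X'/\beta)\in E.\]
The value of $e$ at this point is $(X-x^2)-(X'-x'^2)/\beta$, so $X'-x'^2\le\beta(X-x^2)$. Consider a chain of $2^n$ arrows from $([w],[w]^2)$ to $(0,0)$. The quantity $X-x^2$ vanishes at both ends, and therefore throughout. So $e=0$ at each arrow, and each arrow performs one round exactly. Conversely, the true rounds give such arrows. Hence the chain exists if and only if the input is accepted.

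\emph{The program.} Use $\tau,\tau'$ and three blocks $A,B,C$ of three registers each. A \emph{halving} writes $C$ freely, asks for a bit, and sets $A:=C$ if $\tau=1$ and $B:=C$ if $\tau=0$. Suppose the provider wins after a halving exactly when $(A,B)$ lies in a relation $S$. Then it wins before the halving exactly when $(A,B)\in S\circ S$. The program is as follows.
\begin{enumerate}
\item Write $A=([w],[w]^2,0)$ and $B=0$. Perform $n$ halvings.
\item Write $C=(A_1,\gamma B_1,A_2-B_2/\beta)$. Then write $A=0$ and $B=C$.
\item Perform $n+1$ halvings and require $(A,B)\in R$.
\end{enumerate}
The provider wins exactly when the chain exists. The game has polynomial size and $11$ registers, so Lemma~\ref{lem2} proves $(iii)$ for $d=13$. Idle registers give every larger $d$.\qed

\section{Target profits with near and far users}\label{sec3}

We model a user far from the base station as one for whom each unit of quality costs $\rho>0$, while near users cost nothing. The zero is only a normalization, since adding one vector to all costs and all demands does not affect achievability. Offers can no longer be ranked by a single profit, so the chains in~(\ref{tree}) need not end.

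\begin{Theorem}\label{thm2}
For every $d\ge9$ there is an $L$ with the following properties. Consider inputs with a uniform margin, $L-1$ types of zero cost and one type with cost vector $\rho\one$.

\noindent$(i)$ No algorithm decides whether the targets are achievable. The same holds if only finite menus are allowed.

\noindent$(ii)$ Among inputs that admit a finite menu, the size of the smallest one is not bounded by any computable function of the input length.
\end{Theorem}

\subsection*{Proof of Theorem~\ref{thm2}}
\emph{Pairs of words.} A configuration of a queue machine is a state followed by a nonempty word of letters. For each non-halting state $q$ and letter $a$ there is one rule $qaw\mapsto q'wv$, with $v$ nonempty. There are two halting states, $\mathsf Y$ (accept) and $\mathsf N$ (reject). Such machines simulate Turing machines; see the clockwise machines of~\cite{neary}. We fix one that runs a given program on its own code, accepting on output $0$ and rejecting on output $1$. By the usual diagonal argument, no algorithm separates its accepted initial configurations $w_0$ from its rejected ones.

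Form pairs of words $(u_i,v_i)$, namely $(a,a)$ for each letter and $(qa,vq')$ for each rule. The rewriting $u_iw\mapsto wv_i$ follows the run of the machine. The words $u_i$, $\mathsf Y$ and $\mathsf N$ form a prefix code, and every word in the run starts with one of them. For a sequence $i_1,\ldots,i_k$ with $k\ge0$, put
\[U=u_{i_1}\cdots u_{i_k}\mathsf Y,\qquad V=v_{i_1}\cdots v_{i_k}\mathsf Y.\]
If the first $j$ indices are those of the run and $w_j$ is the word then reached, we have
\[w_0v_{i_1}\cdots v_{i_j}=u_{i_1}\cdots u_{i_j}w_j.\]
So if $w_0$ is accepted, some $U$ is a prefix of $w_0V$.

Suppose instead that $w_0$ is rejected. Given any sequence, take the largest such $j$. Then $w_j$ starts with a code word different from the next code word of $U$. Since $j$ is at most the length of the run, there is a $K$ depending only on $w_0$ such that $U$ and $w_0V$ differ at a position at most $\min(K,|U|)$.

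\emph{Affine maps.} Treat the symbols as distinct digits among $3,6,\ldots,\beta-3$ in a base $\beta\ge6$, and let $[U]$ denote $0.U$. With $x=[U]$, $y=[V]$ and $\delta=\beta^{-|U|}$, encode a sequence by
\[z=(x,\ y,\ x^2-2\delta^2,\ xy,\ y^2).\]
The set $\Omega$ of these points lies in a compact subset of $(0,1)^5$. Let $z_0$ encode the empty sequence. Putting the index $i$ in front replaces $x,y,\delta$ by
\[[u_i]+\beta^{-|u_i|}x,\qquad[v_i]+\beta^{-|v_i|}y,\qquad\beta^{-|u_i|}\delta.\]
This acts on $z$ as an affine map $F_i$ with Lipschitz constant at most $3/\beta\le\frac12$ in the maximum norm. Each coordinate of $F_i(z)$ depends only on that coordinate of $z$ and on earlier ones. The function
\[A(z)=\bigl(x-[w_0]-\beta^{-|w_0|}y\bigr)^2-2\delta^2=\bigl([U]-[w_0V]\bigr)^2-2\delta^2\]
is also affine in $z$. If $U$ is a prefix of $w_0V$, then $A(z)\le-\delta^2$. If the two words first differ at a position $j\le\min(K,|U|)$, their values differ by at least $2\beta^{-j}$, so $A(z)\ge2\beta^{-2K}$. Thus $A$ is negative somewhere on $\Omega$ if $w_0$ is accepted, and $\inf_\Omega A>0$ if $w_0$ is rejected.

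\emph{The program.} Take the cyclic game with seven registers $z,\tau,\tau'$ in which one pass is as follows.
\begin{enumerate}
\item If $\tau=0$, set $z:=z_0$.
\item For each $i$ in turn, ask for a bit and, if $\tau=1$, set $z:=F_i(z)$. The coordinates are updated from last to first.
\item Require $A(z)\ge0$ and write $\tau=1$.
\end{enumerate}
The first line acts only in the first pass. The user can then steer $z$ to any point of $\Omega$. So the provider loses if $w_0$ is accepted.

Suppose that $w_0$ is rejected. Choose $\eta>0$ so that $\conv\Omega+[-\eta,\eta]^5$ lies in the unit cube and $A\ge0$ on it. Let $\Omega'\subset\Omega$ be a finite $\eta/2$-net containing $z_0$, and put $Z=\conv\Omega'+[-\eta,\eta]^5$. Then
\[F_i(Z)\subset\conv F_i(\Omega')+[-\eta/2,\eta/2]^5\subset Z.\]
Let $W_1$ be the convex hull of $0$ and $Z\times\{1\}\times[0,1]$, and let $W_n=P_n\cap W_1$. For $t=n-1,\ldots,2$, let $W_t$ be the set of points of $P_t$ from which every move has an answer in $W_{t+1}$. These sets are polytopes. The analogous set at stage $1$ is convex. It contains $0$ and $Z\times\{1\}\times[0,1]$, because from these points the provider can finish a pass with $z\in Z$ and $\tau=1$. So it contains $W_1$, and we have a winning family of polytopes.

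Now apply Lemma~\ref{lem2}, adding idle registers if $d>9$. Only the coefficients of $A$ depend on $w_0$, so $L$ is fixed. An accepted $w_0$ gives targets that no menu achieves. A rejected $w_0$ gives targets that a finite menu achieves. This proves both statements in~$(i)$.

For a given $N$, the existence of a successful menu with at most $N$ offers is a first-order sentence over the reals. It is decidable by Tarski's theorem. A computable bound on the menu size would therefore contradict~$(i)$. This proves~$(ii)$.\qed

\subsection*{Allowing a tolerance}
Theorem~\ref{thm2} is about exact targets. An argument in the spirit of~\cite{mad} shows that prices can be computed if the provider gives up a little of both profit and margin. Suppose that all demands and costs lie in $[0,1]^d$ and all margins are at least $\varepsilon\in(0,1)$. Solve the linear program~(\ref{def}) for an $\varepsilon^2$-net of each box, in the maximum norm. For fixed $d$ its size is polynomial in $L$ and $1/\varepsilon$. If it is infeasible, the targets are not achievable. Otherwise its menu achieves the targets $b_k-d\varepsilon$ with margins $m_k-\varepsilon\one$.

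To see this, take $\theta$ in the smaller box, and a net point $\theta'$ within $\varepsilon^2$ of $\theta-\varepsilon(\theta-c_k)\in K_k$. Let $(\Delta s,\Delta p)$ be a best offer of $\theta$ minus the offer of $\theta'$. Then $\theta\cdot\Delta s\ge\Delta p\ge\theta'\cdot\Delta s$, which gives $(\theta-c_k)\cdot\Delta s\ge-d\varepsilon$. Hence
\[\Delta p-c_k\cdot\Delta s\ge(1-\varepsilon)(\theta-c_k)\cdot\Delta s-d\varepsilon^2\ge-d\varepsilon.\]

\section{Conclusion and future work}\label{sec4}
For linear budgets and a common linear cost, exact pricing for target profits is tractable with two attributes, PSPACE-complete with three and EXPTIME-complete with thirteen or more. With nine attributes, one type of far user makes it undecidable. Several cases remain open. For a common cost and $4\le d\le12$, our results place the problem only between PSPACE-hard and EXPTIME. The hardness proof for $d=3$ uses margins that vanish in some attributes, and we do not know the complexity there under a uniform margin. We also do not know the fewest attributes for which near and far users lead to undecidability.

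\end{document}
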